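# An interpolation splitting iteration of optimal order for many complex symmetric linear systems with several parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ complex symmetric linear systems with unrelated right-hand sides. Their matrices are sectorial combinations of fixed real semi-definite matrices, with coefficients depending holomorphically on $d$ parameters. Treating the systems one at a time by a real splitting iteration takes $O(N\log(1/\varepsilon))$ real solves and products for accuracy $\varepsilon$. Suppose that the family continues analytically to a multiple of a real definite combination and that the parameter points are well separated. We show that $O(N+N^{1-1/d}\log(1/\varepsilon))$ solves and products then suffice, with a single real matrix in all solves. If the parameters are also independent and the normalized coefficients are non-real, this order is optimal in the worst case among all adaptive randomized algorithms that use such operations. We also determine the optimal order for inexact solves and, when $d\geqslant2$, for random parameter points. The lower bounds follow from one inequality, which limits the possible saving in terms of any polynomial that vanishes at the coefficient vectors and stays away from zero at the permitted real combinations.

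**Keywords:** complex symmetric linear equations; splitting iteration; parametric systems; SPD matrix; lower bound

**MSC 2020:** 65F10, 65Y20

## 1. Introduction

We study a batch of linear systems

$$A(a^{(j)})x_j=b_j,\quad j=1,\dots,N,\qquad A(a)=a_1K_1+\dots+a_pK_p. \tag{1.1}$$

The matrices $K_l\in\mathbb R^{n\times n}$ are symmetric positive semi-definite (SPSD), and $P=K_1+\dots+K_p$ is symmetric positive definite (SPD). The $K_l$ need not commute, and no relation among the vectors $b_j\in\mathbb C^n$ is assumed.

The coefficient vectors are *sectorial*. This means that they lie in $\Omega=\bigcup_{0<\tau\leqslant1}\Omega_\tau$, where $\Omega_\tau$ consists of all $a\in\mathbb C^p\setminus\{0\}$ such that, for some $|\zeta|=1$,

$$\operatorname{Re}(\zeta a_l)\geqslant\tau\max_k|a_k|,\qquad l=1,\dots,p.$$

Such batches arise when a damped structure or a diffusion model is solved for many frequencies or material constants, each with its own load.

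For $N=1$ and $a=(1,\mathrm i)$, problem (1.1) is the familiar system $(W+\mathrm iT)x=b$. Splitting methods replace it by a sequence of real SPD systems. Examples are the PMHSS method of Bai et al. [3], the DSS method of Zheng et al. [16], and the following extension of DSS by Li et al.

**The DDSS iteration method** [11]**:** Given $\alpha>0$ and $\beta\geqslant0$, put $H=W+\beta T$ and $c^{(k)}=\mathrm i\beta Wx^{(k)}+(1-\mathrm i\beta)b$, and compute

$$\begin{cases}(\alpha H+T)x^{(k+1/2)}=\mathrm i(H-\alpha T)x^{(k)}+(\alpha-\mathrm i)c^{(k)},\\ (\alpha T+H)x^{(k+1)}=\mathrm i(\alpha H-T)x^{(k+1/2)}+(1-\mathrm i\alpha)c^{(k)}.\end{cases}$$

This method passes to a neighbouring complex matrix and pays for the change through the right-hand side. Its second test problem in [11] depends on two physical parameters, and every new pair of values requires a new run. We ask whether neighbouring systems can share their real solves, and how the answer depends on the number of parameters.

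Low-rank and projection methods for parametric systems [2], [4], [10], [12] are effective when the solutions lie near a space of small dimension. This fails for unrelated right-hand sides. For shifted systems with unrelated right-hand sides, Soodhalter [15] developed block Krylov methods. Osborn [14] used Lagrange interpolation in the shift to give all such systems a common residual, after which a single Krylov sequence serves them all.

Osborn's construction is the closest earlier work, and we claim no new saving for a one-parameter pencil of two matrices. It does not extend directly to three or more matrices, because a common residual does not stay common. Dereziński et al. [7] proved lower bounds against randomized matrix–vector algorithms for one system. Such bounds cannot simply be added over a batch, as our upper bound shows.

**The cost model.** Put $\ell(a)=a_1+\dots+a_p$ and $\Delta=\{\sigma\in(0,\infty)^p:\ell(\sigma)=1\}$. Fix a nonempty set $\Sigma\subset\Delta$ of permitted real combinations, possibly $\Sigma=\Delta$, and fix $0\leqslant\delta\leqslant\frac12$. Write $\|v\|_M=(v^*Mv)^{1/2}$.

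An algorithm knows the $a^{(j)}$ and the $b_j$. It reaches the matrices only through *calls* of two kinds, each with a real vector $v$ of its choice:

- a product $K_lv$;
- a solve with some $\sigma\in\Sigma$, which returns a real $y$ with $\|y-A(\sigma)^{-1}v\|_{A(\sigma)}\leqslant\delta\|A(\sigma)^{-1}v\|_{A(\sigma)}$.

All other operations are free, and the algorithm may be adaptive and randomized. Its goal is

$$\max_j\|b_j-A(a^{(j)})\hat x_j\|_{P^{-1}}\leqslant\varepsilon\max_j\|b_j\|_{P^{-1}}. \tag{1.2}$$

Let $m_\delta(\varepsilon)$ be the least number of calls with which some algorithm attains (1.2) with probability at least $\frac12$, for all $n$, all $K_l$, all $b_j$ and every solver of accuracy $\delta$. With $\Sigma=\Delta$, the model contains the DSS and DDSS methods and their Krylov, block and recycling accelerations.

**The parameter family.** Let $a^{(j)}=a(\omega^{(j)})$, where the *nodes* $\omega^{(j)}$ lie in a closed cube $Q\subset\mathbb R^d$. We use two assumptions.

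**(A1)** The map $a\colon U\to\Omega$ is holomorphic on a connected open set $U\subset\mathbb C^d$ containing $Q$. Moreover, $a(\omega^*)=c_*\sigma^*$ for some $\omega^*\in U$, $c_*\in\mathbb C$ and $\sigma^*\in\Sigma$.

**(A2)** At every point of $Q$, the vector $\mu=a/\ell(a)$ is not real and its Jacobian has rank $d$.

For example, both hold for $W+\mathrm i(\omega_1T_1+\dots+\omega_dT_d)$ with $Q=[1,2]^d$ and $\Sigma=\Delta$.

Our main result is Theorem 3.4. Under (A1) and (A2), for nodes whose mutual distances are at least a fixed multiple of $N^{-1/d}$ and for all sufficiently small $\varepsilon$,

$$m_\delta(\varepsilon)\asymp N+\frac{N\log(1/\varepsilon)}{\min\{N^{1/d},\ \log(1/\delta)\}}. \tag{1.3}$$

In particular, with exact solves and $N\geqslant\log^d(1/\varepsilon)$, each complex system costs a bounded number of real solves, whatever the tolerance. Using many different real matrices cannot improve the order. The last condition in (A1) cannot be dropped: we give families without it for which the cost is of order $N\log(1/\varepsilon)$.

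Section 2 derives the new iteration. Section 3 proves its convergence and the matching lower bounds. Section 4 applies the results to three model problems, and Section 5 concludes.

We write $L=\log(1/\varepsilon)$ and set $\log(1/0)=\infty$. The unit disc is $\mathbb D$. For a polynomial $q$, the norm $\|q\|$ is the sum of the moduli of its coefficients. Nodes are *$1/D$-separated*, where $D\geqslant1$, if their mutual distances in the maximum norm are at least $1/D$. The cube $Q$ contains $O(D^d)$ such nodes. Constants $c$, $C$ and those implied by $O$ and $\asymp$ may depend on the family, but never on $n$, $K_l$, $b_j$, $N$, $D$, $\varepsilon$ or $\delta$.

## 2. The ITS iteration method

We regard the $N$ residuals as values of one holomorphic function of the parameters, and solve for that function by a power series centred at the real matrix. Two ingredients are needed. Both are constructed in Section 3.

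The first is a set of entire functions $\lambda_j$ with $\lambda_j(\omega^{(j)})=1$ and $\lambda_j(\omega^{(k)})=0$ for $k\ne j$. The second is a *chart*, that is, a holomorphic map $\psi$ from $\mathbb D^d$ into a compact subset of $U$ with $\psi(0)=\omega^*$. Suppose for now that $\omega^{(j)}=\psi(w^{(j)})$ with $w^{(j)}\in\varrho\mathbb D^d$ and $\varrho<1$.

Given residuals $r_1,\dots,r_N$, define $y(w)$ by

$$A(a(\psi(w)))\,y(w)=g(w),\qquad g(w)=\sum_j\lambda_j(\psi(w))\,r_j. \tag{2.1}$$

Then $y(w^{(j)})$ is the exact correction for the $j$th system. Using multi-indices, expand

$$a(\psi(w))=\sum_\alpha a^{[\alpha]}w^\alpha,\qquad g(w)=\sum_\alpha g_\alpha w^\alpha,\qquad y(w)=\sum_\alpha y_\alpha w^\alpha .$$

Since $a^{[0]}=c_*\sigma^*$, splitting off the constant term of the matrix gives

$$c_*A(\sigma^*)\,y_\alpha=g_\alpha-\sum_{l=1}^pK_l\sum_{0\ne\beta\leqslant\alpha}a_l^{[\beta]}y_{\alpha-\beta}. \tag{2.2}$$

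Recursions of this kind are standard for parametric elliptic problems [6]. Interpolating unrelated right-hand sides follows the idea of [14]. We combine the two and restart, and we call the result the interpolation–Taylor splitting (ITS) method.

**Algorithm 2.1.** The ITS iteration method of degree $k$, started from $\hat x_j=0$:

Step 1: Compute $r_j=b_j-A(a^{(j)})\hat x_j$ for all $j$;

Step 2: Form the linear combinations $g_\alpha$ of the $r_j$ for $|\alpha|\leqslant k$;

Step 3: Solve (2.2) for $|\alpha|\leqslant k$ in order of increasing $|\alpha|$;

Step 4: Add $\sum_{|\alpha|\leqslant k}y_\alpha(w^{(j)})^\alpha$ to $\hat x_j$ for all $j$, and return to Step 1.

Real and imaginary parts are treated separately. One iteration therefore makes

$$2pN+(2p+2)\binom{k+d}{d} \tag{2.3}$$

calls, and every solve uses the SPD matrix $A(\sigma^*)$. We shall take $k$ of order $N^{1/d}$. An iteration then costs $O(N)$ calls and gains about $N^{1/d}$ digits in every system.

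## 3. Convergence property and optimality

### 3.1. Convergence of the ITS iteration method

For $a\in\Omega_\tau$ we have

$$\tau\max_l|a_l|\,\|y\|_P\leqslant\|A(a)y\|_{P^{-1}}\leqslant\max_l|a_l|\,\|y\|_P. \tag{3.1}$$

The left inequality follows by taking the real part of $\zeta y^*A(a)y$. The right one follows from the Cauchy–Schwarz inequality. Every compact subset of $\Omega$ lies in some $\Omega_\tau$.

**Lemma 3.1.** *For $1/D$-separated nodes in $\mathbb R^d$, the functions $\lambda_j$ can be chosen so that $|\lambda_j(\omega)|\leqslant2\exp(CD|\operatorname{Im}\omega|)$ on $\mathbb C^d$.*

*Proof.* We use the classical argument by diagonal dominance. Put

$$s(\omega)=\prod_{k=1}^d\Big(\frac{\sin(BD\omega_k)}{BD\omega_k}\Big)^{d+1}.$$

For real $\omega\neq0$ we have $|s(\omega)|\leqslant(BD|\omega|_\infty)^{-d-1}$. At most $(2^{\nu+2}+1)^d$ nodes lie within distance $2^{\nu+1}/D$ of a given node. Hence, for a suitable $B=B(d)$,

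$$\sum_{k\ne j}|s(\omega^{(j)}-\omega^{(k)})|\leqslant B^{-d-1}\sum_{\nu\geqslant0}(2^{\nu+2}+1)^d2^{-\nu(d+1)}\leqslant\frac12 .$$

The matrix $G=(s(\omega^{(j)}-\omega^{(k)}))_{j,k}$ thus satisfies $\|G^{-1}\|_\infty\leqslant2$. Take $\lambda_j(\omega)=\sum_k(G^{-1})_{jk}\,s(\omega-\omega^{(k)})$ and use $|\sin z/z|\leqslant\mathrm e^{|\operatorname{Im}z|}$. □

**Lemma 3.2.** *Under* (A1)*, there are $\varrho<1$ and finitely many charts $\psi$ such that the sets $\psi(\varrho\mathbb D^d)$ cover $Q$.*

*Proof.* Fix $\omega^0\in Q$. Since $U$ is open and connected, the Weierstrass theorem gives a polynomial path $\Gamma\colon[0,1]\to U$ from $\omega^*$ to $\omega^0$. After a small perturbation we may assume that $\Gamma'(1)\neq0$. The polynomial $\Gamma$ maps a thin closed elliptic neighbourhood of $[0,1]$ into $U$. Let $f$ map $\mathbb D$ conformally onto the interior of this neighbourhood, with $f(0)=0$.

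Complete $\Gamma'(1)$ to a basis of $\mathbb C^d$ by sufficiently short vectors $v_2,\dots,v_d$. Then

$$\psi(w)=\Gamma(f(w_1))+w_2v_2+\dots+w_dv_d$$

is a chart. It maps $(f^{-1}(1),0,\dots,0)$ to $\omega^0$ and has a nonsingular Jacobian there. So $\psi(\varrho\mathbb D^d)$ contains a neighbourhood of $\omega^0$ for some $\varrho<1$. The compactness of $Q$ completes the proof. □

**Theorem 3.1.** *Assume* (A1)*. There are constants $C_1$, $C_2$ with the following property. Let the nodes be $1/D$-separated and covered by one chart of Lemma* 3.2*. Let $k=\lceil C_1D\rceil$ and $\delta\leqslant\mathrm e^{-C_2D}$. Then each iteration of Algorithm* 2.1 *makes $O(D^d)$ calls and multiplies $\max_j\|r_j\|_{P^{-1}}$ by at most $\mathrm e^{-D}$.*

*Proof.* The count follows from (2.3). Normalize so that $\max_j\|r_j\|_{P^{-1}}=1$. By Lemma 3.1, (3.1) and $N=O(D^d)$, we have $\|y(w)\|_P\leqslant\mathrm e^{C_0D}$ on $\mathbb D^d$, with $C_0$ independent of $k$. Hence $\|y_\alpha\|_P\leqslant\mathrm e^{C_0D}$. Cauchy's estimate on the complex line through $0$ and $w^{(j)}$ gives

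$$\Big\|y(w^{(j)})-\sum_{|\alpha|\leqslant k}y_\alpha(w^{(j)})^\alpha\Big\|_P\leqslant\frac{\mathrm e^{C_0D}\varrho^{k+1}}{1-\varrho}.$$

Let $\tilde y_\alpha$ be the computed coefficients, and let $\nu=\binom{k+d}d$ be their number. They satisfy (2.2) with $g_\alpha$ replaced by $g_\alpha+f_\alpha$, where $\|f_\alpha\|_{P^{-1}}\leqslant C\delta\|\tilde y_\alpha\|_P$. The differences $\tilde y_\alpha-y_\alpha$ are therefore Taylor coefficients of

$$A(a(\psi(w)))^{-1}\sum_{|\beta|\leqslant k}f_\beta w^\beta .$$

It follows that $\|\tilde y_\alpha-y_\alpha\|_P\leqslant C\delta\nu\max_\beta\|\tilde y_\beta\|_P$. If $C\delta\nu\leqslant\frac12$, the maximum is at most $2\mathrm e^{C_0D}$. By (3.1), every new residual then has norm at most

$$C\mathrm e^{C_0D}(\varrho^{k}+\delta\nu^2).$$

This is at most $\mathrm e^{-D}$ if first $C_1$ and then $C_2$ is chosen large enough. □

**Theorem 3.2.** *Assume* (A1)*. For $1/D$-separated nodes in $Q$, $0\leqslant\delta\leqslant\frac12$ and $0<\varepsilon<1$,*

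$$m_\delta(\varepsilon)\leqslant CD^d\Big(1+\frac{L}{\min\{D,\log(1/\delta)\}}\Big).$$

*The bound is attained by a deterministic method that solves only with $A(\sigma^*)$.*

*Proof.* Put $D'=\min\{D,\log_2(1/\delta)\}\geqslant1$. Iterative refinement turns $s$ solves of accuracy $\delta$, together with at most $sp$ products, into one solve of accuracy $\delta^s$. Since $\delta\leqslant2^{-D'}$, a fixed $s$ gives $\delta^s\leqslant\mathrm e^{-C_2D'}$.

At most $(3D/D')^d$ nodes lie within distance $1/D'$ of a given node. Greedy colouring and Lemma 3.2 therefore divide the nodes into $O((D/D')^d)$ groups, each $1/D'$-separated and covered by one chart. By Theorem 3.1, each group needs $\lceil L/D'\rceil$ iterations of $O(D'^d)$ calls. □

**Remark 3.1.** For $L\geqslant1$, replacing $D'$ by $\min\{D',L\}$ leaves the order of the count unchanged. The method then performs $O(L^d)$ vector updates per call, and its intermediate vectors exceed the current residuals by a factor of at most $\varepsilon^{-C}$. The cost model does not charge for these updates.

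### 3.2. Lower bounds

An exact solver has accuracy $\delta$ for every $\delta$, so $m_\delta\geqslant m_0$. Removing systems from the batch cannot increase the cost, because their right-hand sides can be set to zero.

We first reduce arbitrary algorithms to ones that stay in the span of their own results. The use of a random rotation for this purpose follows [5] and [7].

**Lemma 3.3.** *Let $m=m_0(\varepsilon)$. For any matrices $K_l$ as in* (1.1) *and any real vectors $b_j$, there are real subspaces*

$$F_0=\operatorname{span}\{b_1,\dots,b_N\},\qquad F_k=F_{k-1}+\mathbb RM_kf_k,\quad k=1,\dots,m,$$

*and vectors $\hat x_j\in F_m+\mathrm iF_m$ that satisfy* (1.2) *with $2\varepsilon$ in place of $\varepsilon$. Here $f_k\in F_{k-1}$, and $M_k$ is either some $K_l$ or some $A(\sigma)^{-1}$ with $\sigma\in\Sigma$.*

*Proof.* Let the $K_l$ act by left multiplication on $\mathbb R^{n\times n'}$, with the Frobenius inner product. Let $O$ be a Haar-distributed orthogonal map of this space. Run the algorithm on the operators $O^\top K_lO$ and the right-hand sides $O^\top(b_je_1^\top)$.

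We reveal $O$ only as it is needed. First reveal $O^\top$ on the $b_je_1^\top$. For the $k$th call, with vector $v$, reveal $Ov$, apply the requested operator $M_k$, and reveal $O^\top$ on the result. Finally, reveal $O$ on the real and imaginary parts of the outputs.

At each moment $O$ is known on a subspace $E$, with image $E'$. Conditionally on the past, it is a uniformly distributed isometry from $E^\perp$ onto $E'^\perp$. A new value $Ov$ can therefore be generated by projecting a fresh standard Gaussian matrix $G$ onto $E'^\perp$, and it lies in $E'+\mathbb RG$. At most $m+2N$ independent Gaussian matrices are needed, and they can be drawn in advance.

Their rows span a uniformly random subspace of $\mathbb R^{n'}$ of dimension at most $n(m+2N)$. Project $e_1$ onto its orthogonal complement and rescale. For large $n'$, with probability greater than $\frac12$, this gives a vector $w$ with $w_1=1$ and $\|w\|_2\leqslant2$ that is annihilated by all the Gaussian matrices. Fix an outcome for which this holds and the algorithm succeeds.

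The map $Y\mapsto Yw$ intertwines all products and solves, sends $b_je_1^\top$ to $b_j$, and annihilates the Gaussian matrices. Its norm, measured in the $P^{-1}$-norms, is at most 2. Let $F_k$ be the image of $E'$ after $k$ calls, and let the $\hat x_j$ be the images of the rotated outputs. □

**Lemma 3.4.** *If $\varepsilon\leqslant\frac19$, then $m_0(\varepsilon)\geqslant N/2$.*

*Proof.* Apply Lemma 3.3 with $K_l=\operatorname{diag}(I_N,2I_N)$ for all $l$ and $b_j=(e_j,e_j)$. Write $\ell(a^{(j)})\hat x_j=(u_j,u_j')$. The residual $(r,r')=(e_j-u_j,\,e_j-2u_j')$ satisfies $\|r\|_2^2+\frac12\|r'\|_2^2\leqslant6\varepsilon^2$. Hence

$$\|2(u_j-u_j')-e_j\|_2=\|r'-2r\|_2\leqslant6\varepsilon .$$

The map $(u,u')\mapsto u-u'$ vanishes on $F_0$, so the vectors $u_j-u_j'$ lie in a space of dimension at most $m$. The squared distances of $e_1,\dots,e_N$ from this space sum to at least $N-m$. Thus $N-m\leqslant36\varepsilon^2N\leqslant N/2$. □

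The next lemma converts a polynomial into a network. For $\xi\in[2,3]^p$ put

$$\kappa_\xi(a)=\ell(a)-\frac{\ell(a)^2}{\xi\cdot a},\qquad \xi\cdot a=\sum_l\xi_la_l .$$

This is the effective conductance of the conductances $\ell(a)$ and $\xi\cdot a-\ell(a)$ in series, a standard building block in the theory of composites [13]. It is defined on $\Omega\cup\overline\Delta$, and $\frac12\leqslant\kappa_\xi\leqslant\frac23$ on $\overline\Delta$.

**Lemma 3.5.** *Let $q\neq0$ be a homogeneous polynomial of degree $r\geqslant1$ that vanishes at $a^{(1)},\dots,a^{(N)}\in\Omega$. Suppose that $|q|\geqslant\theta\|q\|$ on $\Sigma$, where $\theta>0$. Then there is a finite sum $h=\sum_{\nu=1}^sc_\nu\kappa_{\xi_\nu}$, with nonzero complex $c_\nu$ and $\sum_\nu|c_\nu|=1$, such that*

$$h(a^{(j)})=0\quad\text{for all }j,\qquad |h|\geqslant\eta:=\frac{\theta}{4\cdot27^r}\quad\text{on }\Sigma .$$

*Proof.* Take a smooth probability density $\chi$ with compact support in $(2,3)$ and $\|\chi'\|_{L^1}\leqslant3$. As in [9, Section 1.3], let $\varphi_0$ be the convolution of $r$ copies of $r\chi(r\,\cdot)$. It is supported in $(2,3)$, and $\|\varphi_0^{(k)}\|_{L^1}\leqslant(3r)^k$ for $k\leqslant r$. Put

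$$\varphi(\xi)=\prod_l\varphi_0(\xi_l),\qquad \Psi=-\frac1{r!}\,q(\partial)\varphi .$$

Then $\int\Psi=0$ and $\|\Psi\|_{L^1}\leqslant\|q\|(3r)^r/r!\leqslant9^r\|q\|$.

We now differentiate the kernel of the Fantappiè transform [1]:

$$q(\partial_\xi)\frac1{\xi\cdot a}=\frac{(-1)^rr!\,q(a)}{(\xi\cdot a)^{r+1}} .$$

Integration by parts gives

$$h_0(a):=\int\kappa_\xi(a)\Psi(\xi)\,\mathrm d\xi=\ell(a)^2q(a)\int\frac{\varphi(\xi)\,\mathrm d\xi}{(\xi\cdot a)^{r+1}} .$$

So $h_0(a^{(j)})=0$ for all $j$. On $\Sigma$ the last integrand is non-negative and $\xi\cdot\sigma\leqslant3$, whence $|h_0|\geqslant3^{-r-1}\theta\|q\|$ there.

Replace the integral defining $h_0$ by Riemann sums. These converge uniformly on $\overline\Delta$ and at the $a^{(j)}$, and the sums of the moduli of their coefficients tend to $\|\Psi\|_{L^1}$. Their vectors of values at the $a^{(j)}$ tend to zero and lie in the span of the vectors $(\kappa_\xi(a^{(j)}))_j$. Finitely many fixed $\xi$ give a basis of this span. The values can therefore be made exactly zero by corrections whose coefficients tend to zero. A sufficiently fine corrected sum, after normalization, has the stated properties. □

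The following theorem holds for arbitrary sectorial coefficient vectors, and its constants do not depend on $p$.

**Theorem 3.3.** *Let $a^{(1)},\dots,a^{(N)}\in\Omega_\tau$, and let $q$, $r$ and $\theta$ be as in Lemma* 3.5*. Then*

$$N+m_0(\varepsilon)\geqslant\frac{N\log\big(\tau/(17\varepsilon)\big)}{12r+\log(1/\theta)} . \tag{3.2}$$

*Proof.* Put $M=N+m_0(\varepsilon)$ and take $h$ from Lemma 3.5.

(1) *The matrices.* Define the real quadratic polynomials

$$\gamma_\nu(t)=2|c_\nu|(1+t^2)+\operatorname{Re}c_\nu+t\operatorname{Im}c_\nu .$$

They satisfy $|c_\nu|\leqslant\gamma_\nu(t)\leqslant6|c_\nu|$ on $[0,1]$, and $\gamma_\nu(\mathrm i)=c_\nu$. Put $\phi(a,t)=\sum_\nu\gamma_\nu(t)\kappa_{\xi_\nu}(a)$. Then

$$\phi(a,\mathrm i)=h(a),\qquad \tfrac12\leqslant\phi(\sigma,t)\leqslant4\quad\text{for }\sigma\in\Delta,\ t\in[0,1]. \tag{3.3}$$

For $t\in[0,1]$, let $K_l(t)$ be the SPD matrix of order $s+1$ with quadratic form

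$$\sum_{\nu=1}^s\gamma_\nu(t)\big[(u_0-u_\nu)^2+(\xi_{\nu,l}-1)u_\nu^2\big].$$

Explicitly,

$$(K_l(t)u)_0=\sum_\nu\gamma_\nu(t)(u_0-u_\nu),\qquad (K_l(t)u)_\nu=\gamma_\nu(t)(\xi_{\nu,l}u_\nu-u_0). \tag{3.4}$$

Let $\mathcal T=\{0,1/(4M),2/(4M),\dots,1\}$ and $K_l=\bigoplus_{t\in\mathcal T}K_l(t)\otimes I_N$. A vector now has one component in $\mathbb C^N$ for each $t\in\mathcal T$ and each $\nu=0,\dots,s$. For every $t$, let the $0$th component of $b_j$ be $e_j$ and let the others vanish.

(2) *What an algorithm can compute.* Choose $\sigma^0\in\Sigma$ and put $P_0=A(\sigma^0)$. Apply Lemma 3.3 to the matrices $P_0^{-1/2}K_lP_0^{-1/2}$ and the vectors $P_0^{-1/2}b_j$. Then multiply the resulting subspaces and approximations by $P_0^{-1/2}$. This congruence preserves the norms in (1.2).

The initial subspace is now spanned by the $N$ vectors $P_0^{-1}b_j$. Each call adds a vector $P_0^{-1}K_ly$ or $A(\sigma)^{-1}P_0y$, with $y$ in the preceding subspace. We thus obtain $y_1,\dots,y_M$ and $\sigma^1,\dots,\sigma^M\in\Sigma$ such that $A(\sigma^k)y_k$ is a linear combination of the $b_j$ and of the $K_ly_{k'}$ with $k'<k$. In matrix form,

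$$\sum_lK_lYS_l=[b_1,\dots,b_N]\,E,\qquad[\hat x_1,\dots,\hat x_N]=YV, \tag{3.5}$$

where $Y=[y_1,\dots,y_M]$, $E\in\mathbb R^{N\times M}$ and $V\in\mathbb C^{M\times N}$. Each $S_l$ is upper triangular with diagonal $\sigma^1_l,\dots,\sigma^M_l$.

Put $S=\sum_lS_l$ and $S^{(\nu)}=\sum_l\xi_{\nu,l}S_l$. The latter has a positive diagonal and is invertible. Let $Y_\nu(t)\in\mathbb R^{N\times M}$ be the blocks of $Y$. By (3.4), the first equation in (3.5) reads

$$Y_\nu(t)S^{(\nu)}=Y_0(t)S\quad(\nu\geqslant1),\qquad\sum_\nu\gamma_\nu(t)\big(Y_0(t)-Y_\nu(t)\big)S=E .$$

Eliminating $Y_\nu(t)$ gives

$$Y_0(t)H(t)=E,\qquad H(t)=\sum_\nu\gamma_\nu(t)\big(S-S(S^{(\nu)})^{-1}S\big). \tag{3.6}$$

The matrix $H(t)$ is quadratic in $t$ and upper triangular, with diagonal entries $\phi(\sigma^k,t)$.

(3) *The residuals.* Put $\Lambda(t)=\operatorname{diag}(\phi(a^{(j)},t))_j$ and $R(t)=I_N-Y_0(t)V\Lambda(t)$. Fix $j$, and define $u\in\mathbb C^{s+1}$ by $u_0=1$ and $u_\nu=\ell(a^{(j)})/(\xi_\nu\cdot a^{(j)})$. By (3.4),

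$$\sum_la^{(j)}_lK_l(t)u=\phi(a^{(j)},t)e_0 .$$

By symmetry, the $j$th column of $R(t)$ equals $u^\top\otimes I_N$ applied to the $t$-block of the $j$th residual.

Let $P(t)=\sum_lK_l(t)$. Since $|u_\nu|\leqslant1/(2\tau)$ for $\nu\geqslant1$,

$$\|u\|^2_{P(t)}\leqslant6p\Big[\Big(\frac3{2\tau}\Big)^2+\frac2{4\tau^2}\Big]\leqslant\frac{17p}{\tau^2}.$$

With $\mathbf 1=(1,\dots,1)$, homogeneity and (3.3) give

$$\|b_j\|_{P^{-1}}^2=\sum_{t\in\mathcal T}\frac1{\phi(\mathbf 1,t)}\leqslant\frac{2|\mathcal T|}p .$$

The residuals satisfy (1.2) with $2\varepsilon$. By the Cauchy–Schwarz inequality, the mean of $\|R(t)\|_F^2$ over $\mathcal T$ is at most $136N\varepsilon^2/\tau^2$. At least $2M+1$ of the $4M+1$ points of $\mathcal T$ have a value at most twice this bound. At those points, the arithmetic–geometric mean inequality gives

$$|\det R(t)|\leqslant(17\varepsilon/\tau)^N. \tag{3.7}$$

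(4) *A determinant.* The polynomial

$$\Phi(t)=\det\big(H(t)-V\Lambda(t)E\big)$$

has degree at most $2M$. By (3.6), $\Phi(t)=\det H(t)\det R(t)$ for $t\in\mathcal T$. By (3.3) and (3.7), therefore, $|\Phi|\leqslant4^M(17\varepsilon/\tau)^N$ at $2M+1$ points of $\mathcal T$.

These points are at least $1/(4M)$ apart and lie within distance $\sqrt2$ of $\mathrm i$. The moduli of their Lagrange polynomials at $\mathrm i$ thus sum to at most

$$\sum_{k=0}^{2M}\frac{(4\sqrt2M)^{2M}}{k!\,(2M-k)!}=\frac{(8\sqrt2M)^{2M}}{(2M)!}\leqslant(4\sqrt2\,\mathrm e)^{2M}\leqslant256^M .$$

On the other hand, $\Lambda(\mathrm i)=0$, because $h$ vanishes at every $a^{(j)}$. Hence $\Phi(\mathrm i)=\prod_kh(\sigma^k)$, and

$$\eta^M\leqslant|\Phi(\mathrm i)|\leqslant1024^M(17\varepsilon/\tau)^N .$$

Since $\log(1024/\eta)\leqslant12r+\log(1/\theta)$, this proves (3.2). □

**Corollary 3.1.** *For any $a^{(1)},\dots,a^{(N)}\in\Omega_\tau$ and $0<\delta\leqslant\frac12$,*

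$$N+2m_\delta(\varepsilon)\geqslant\frac{N\log\big(\tau/(17\varepsilon)\big)}{12+\log(4p/\delta)} .$$

*Proof.* Consider the problem with $2p$ matrices $K_l'$, $K_l''$ and coefficient vectors $(a^{(j)},a^{(j)})$. Allow exact solves with the combinations

$$\tfrac12\big((1+\tfrac\delta2)\sigma,\ (1-\tfrac\delta2)\sigma\big),\qquad\sigma\in\Sigma .$$

Put $K_l=K_l'+K_l''$. Up to the factor 2, such a solve is a solve with $A(\sigma)$ of accuracy $(\delta/2)/(1-\delta/2)\leqslant\delta$. A product with $K_l$ takes two calls. The new problem can therefore be solved with $2m_\delta(\varepsilon)$ calls. Apply Theorem 3.3 to it with $q(a',a'')=\ell(a')-\ell(a'')$, $r=1$ and $\theta=\delta/(4p)$. □

**Corollary 3.2.** *Fix $\tau$, $\Sigma$, and a homogeneous polynomial $q$ that is bounded away from zero on $\Sigma$. If all $a^{(j)}$ lie in $\Omega_\tau$ and are zeros of $q$, then $m_0(\varepsilon)\asymp NL$ for $\varepsilon\leqslant(\tau/17)^2$. The constants depend only on $p$, $\tau$, $\Sigma$ and $q$.*

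*Proof.* The lower bound follows from Theorem 3.3 and Lemma 3.4.

For the upper bound, fix $\sigma\in\Sigma$. Scale and rotate each system so that $|a_l|\leqslant1$ and $\operatorname{Re}a_l\geqslant\tau$. Then $A(\sigma)^{-1/2}A(a)A(\sigma)^{-1/2}$ has Hermitian part at least $\tau I$ and norm at most $1/\min_l\sigma_l$. The preconditioned Richardson iteration with step $\tau\min_l\sigma_l^2$ therefore contracts at a fixed rate. □

It remains to find a polynomial of low degree that vanishes at many of the given coefficient vectors and stays away from zero on all of $\Delta$.

**Lemma 3.6.** *Assume* (A1) *and* (A2)*, and let $N$ nodes in $Q$ be $1/D$-separated. There is a homogeneous polynomial $q\ne0$ of degree at most $CD$ that vanishes at $cN$ or more of the $a^{(j)}$ and satisfies $|q|\geqslant\mathrm e^{-CD}\|q\|$ on $\Delta$.*

*Proof.* By (A2), near each point of $Q$ some $d$ components of $\mu$ form a holomorphic coordinate system $\mu'$. Its inverse $g$ is bounded on a polydisc centred at the image of that point. After shrinking the polydisc, some component $\mu_l$ satisfies $|\operatorname{Im}\mu_l|\geqslant c$ on the image of $g$.

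Call the image under $g$ of the concentric polydisc of half the radius a *patch*. Finitely many patches cover $Q$, so one of them contains at least $cN$ nodes. Keep only these nodes.

By Lemma 3.1, the functions $\lambda_j\circ g$ are bounded by $\mathrm e^{CD}$. Their Taylor polynomials of a suitable degree $O(D)$ have coefficient norm $\mathrm e^{O(D)}$, and their errors at the points $\mu'(\omega^{(k)})$ are at most $1/(2N)$. The matrix of their values is thus within $\frac12$ of the identity in the maximum norm. Consequently there is a constant $C_3$ such that any data of modulus at most 1 at the points $\mu(\omega^{(j)})$ are interpolated by a polynomial of degree at most $C_3D$ and norm at most $\mathrm e^{C_3D}$.

Let $\mathcal C(\mu)=T_k(2\mu_l-1)$, where $T_k$ is the Chebyshev polynomial. Then $|\mathcal C|\leqslant1$ on $\Delta$ and $\|\mathcal C\|\leqslant6^k$. Since $|\operatorname{Im}\mu_l|\geqslant c$ at the nodes, some $k=O(D)$ gives $|\mathcal C|\geqslant2\mathrm e^{C_3D}$ there.

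Interpolate $1/\mathcal C$ at the nodes by a polynomial $f$ with $\|f\|\leqslant\frac12$. The polynomial $q_0=1-f\mathcal C$ vanishes at the points $\mu(\omega^{(j)})$, and $|q_0|\geqslant\frac12$ on $\Delta$. Its degree $r$ is $O(D)$ and its norm is $\mathrm e^{O(D)}$. Finally, $q(a)=\ell(a)^rq_0(a/\ell(a))$ is homogeneous, agrees with $q_0$ on $\Delta$, and satisfies $\|q\|\leqslant p^r\|q_0\|$. □

### 3.3. The optimal order

**Theorem 3.4.** *Assume* (A1) *and* (A2)*. There is $\varepsilon_0>0$, depending only on the family, such that*

$$m_\delta(\varepsilon)\asymp N+\frac{N\log(1/\varepsilon)}{\min\{N^{1/d},\ \log(1/\delta)\}}\qquad\text{for all }0<\varepsilon\leqslant\varepsilon_0,\ \ 0\leqslant\delta\leqslant\tfrac12,$$

*in each of the following cases.*

(a) *The mutual distances of the $N$ nodes are at least $1/(\gamma N^{1/d})$, where $\gamma\geqslant1$ is fixed. The constants may depend on $\gamma$.*

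(b) *We have $d\geqslant2$, and the nodes are independent and uniformly distributed in $Q$. The assertion then holds with probability $1-O(1/N)$.*

*In both cases the upper bound is attained by the ITS method, applied to groups of nodes, with the single real matrix $A(\sigma^*)$.*

*Proof.* Choose $\tau$ with $a(Q)\subset\Omega_\tau$, and put $\varepsilon_0=(\tau/17)^2$. Then $\log(\tau/(17\varepsilon))\geqslant L/2$. Lemma 3.4 and Corollary 3.1 give

$$m_\delta(\varepsilon)\geqslant c\Big(N+\frac{NL}{\log(1/\delta)}\Big). \tag{3.8}$$

Suppose that $N'$ of the nodes are $1/D$-separated. Then Lemma 3.6, Theorem 3.3 and Lemma 3.4 give

$$m_\delta(\varepsilon)\geqslant cN'L/D. \tag{3.9}$$

(a) Use (3.8), (3.9) and Theorem 3.2 with $N'=N$ and $D=\gamma N^{1/d}$.

(b) Rescale $Q$ to the unit cube. Let $J$ be the least integer with $2^{Jd}\geqslant N$. For $0\leqslant k\leqslant J$, call the dyadic cubes of side $2^{k-J}$ the cells of level $k$. The cells of one level fall into $2^d$ parity classes. Distinct cells in one class are at least one side length apart.

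The expected number of occupied cells of level 0 is at least $N/2$. Moving one node changes this number by at most 1. By the bounded differences inequality, it is at least $N/4$ with probability $1-O(1/N)$. In that event there are at least $N/2^{d+2}$ nodes that are $2^{-J}$-separated. Now (3.8) and (3.9) give the lower bound.

For the upper bound, couple the nodes with a Poisson process of intensity $2N$ that contains them with probability $1-O(1/N)$. Put $\nu=2d+3$. Starting at level 0, let every cell keep up to $\nu$ of the points that it holds and pass the rest to its parent. This is a recursion of the type studied in [8].

Let $X_k$ be the number of points passed on by a cell of level $k$, and put $u_k=\mathbb E\,2^{X_k}-1$. For $x\geqslant0$ we have $2^{\max\{x-\nu,0\}}-1\leqslant2^{-\nu}(2^x-1)$. The independence of disjoint cells therefore gives

$$u_0\leqslant2^{-\nu}(\mathrm e^2-1),\qquad u_k\leqslant2^{-\nu}\big((1+u_{k-1})^{2^d}-1\big).$$

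Using $\mathrm e^x-1\leqslant2x$ on $[0,1]$, we obtain $u_k\leqslant2^{-d(k+1)}$ by induction. Hence $\Pr(X_J>0)\leqslant u_J\leqslant1/N$.

If $X_J=0$, every point is kept at some level. The points kept at level $k$ split into at most $\nu2^d$ sets, each $1/D_k$-separated with $D_k=2^{J-k}$. By Theorem 3.2, the total cost is at most

$$C\sum_{k=0}^J\Big(D_k^d+D_k^{d-1}L+\frac{D_k^dL}{\log(1/\delta)}\Big).$$

Since $d\geqslant2$, all three sums are geometric, and the upper bound follows. □

## 4. Model problems

We apply the theory to three families. Solves are exact, the nodes are separated as in Theorem 3.4 (a), and $\varepsilon$ is small. The upper bounds hold for every choice of the matrices. The lower bounds concern the worst choice.

**Example 4.1.** Consider a system with $d$ independently adjustable damping terms,

$$\big(W+\mathrm i(\omega_1T_1+\dots+\omega_dT_d)\big)x=b,\qquad\omega\in[1,2]^d,$$

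and let $\Sigma=\Delta$. Assumption (A1) holds with

$$U=\{\omega:\operatorname{Re}(\mathrm e^{\mathrm i\pi/4}\omega_k)>0\text{ for all }k\},\qquad\zeta=\mathrm e^{-\mathrm i\pi/4},\qquad\omega^*=(-\mathrm i,\dots,-\mathrm i).$$

Assumption (A2) holds because $\mu_{k+1}/\mu_1=\mathrm i\omega_k$. The cost is therefore of order $N+N^{1-1/d}L$, and only $W+T_1+\dots+T_d$ has to be factorized.

**Example 4.2.** In the second test problem of [11], replace the matrix and its two identity shifts by arbitrary SPSD matrices $V$, $M_1$, $M_2$ with SPD sum:

$$\big[(V-\omega_1M_1)+\mathrm i(V+\omega_2M_2)\big]x=b .$$

The real part may be indefinite. Here $a=(1+\mathrm i,-\omega_1,\mathrm i\omega_2)$. Let $Q$ be a square in $(0,\infty)^2$, and let $\Sigma=\Delta$. Assumptions (A1) and (A2) hold with

$$\zeta=\mathrm e^{-5\pi\mathrm i/8},\qquad U=\{\omega:\operatorname{Re}(-\zeta\omega_1)>0,\ \operatorname{Re}(\mathrm i\zeta\omega_2)>0\},\qquad\omega^*=(-1-\mathrm i,\,1-\mathrm i).$$

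A sweep over both parameters thus has cost of order $N+\sqrt N L$, using the single matrix $V+M_1+M_2$.

Now fix $\omega_2$ and vary only $\omega_1$. Restricting to $M_1=0$ leaves $N$ systems with the same coefficient vector $(a_1,a_3)=(1+\mathrm i,\mathrm i\omega_2)$. The polynomial $\mathrm i\omega_2a_1-(1+\mathrm i)a_3$ vanishes at this vector and has no zero on the closed simplex. By Corollary 3.2, the cost is of order $NL$. In the worst case, the one-parameter sweep is therefore more expensive than the two-parameter sweep.

**Example 4.3.** Consider a damped structure in the Laplace domain,

$$(K+sC+s^2M)x=b,\qquad s=1+\mathrm i\omega,\quad\omega\in[1,2].$$

Suppose that exactly one real matrix $K+\alpha C+\beta M$, with $\alpha,\beta>0$, is available for solves.

If $\beta=\alpha^2$, then (A1) holds on the half-plane $\operatorname{Re}s>0$, with $\zeta=\bar s/|s|$ and $s^*=\alpha$, and (A2) holds as well. If $\beta\neq\alpha^2$, then $q=a_2^2-a_1a_3$ vanishes on the family but not at $(1,\alpha,\beta)$. Theorem 3.4 and Corollary 3.2 give

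$$m_0(\varepsilon)\asymp\begin{cases}N+L,&\beta=\alpha^2,\\ NL,&\beta\ne\alpha^2,\end{cases}$$

with constants depending on $\alpha$ and $\beta$. For a single system, the two parameters of the real matrix affect only the constant. For a batch, they determine the order of the cost.

## 5. Conclusions

Under (A1) and (A2), we have determined the worst-case number of real solves and products needed for $N$ complex symmetric systems at well-separated parameter points, up to constant factors. Compared with treating the systems separately, the best possible saving is a factor of order

$$\min\{\log(1/\varepsilon),\ N^{1/d},\ \log(1/\delta)\}.$$

The ITS iteration attains it with one real SPD matrix. No saving in order is possible when the coefficient vectors lie on a fixed algebraic hypersurface that stays away from the permitted real combinations.

The constants have not been optimized, vector updates are not counted, and we report no numerical experiments. The batch size at which the method pays off in practice remains to be determined. For arbitrary sets of coefficient vectors, Theorem 3.3 gives a lower bound, but we do not have a matching upper bound.
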